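# TRACKING SEMIDEFINITE OPTIMIZATION PROBLEMS WITH DRIFTING CONSTRAINTS BY FULL NT-STEPS: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite optimization problems whose data, including the constraint matrices, are affine in a parameter $t\in[0,1]$. We assume only that, after normalization, each problem has a primal-dual optimal solution with zero gap and size at most $R$, where $R$ is at least the matrix order. Let $r$ be the rank of the derivative of the constraint operator. We show that an infeasible interior-point algorithm with one full Nesterov–Todd step per iteration gives $\varepsilon$-optimal solutions for all $t$ in $O\big((R^3/\varepsilon)^{(r+1)/(r+2)}\big)$ iterations. We also prove lower bounds for every piecewise rational approximation of the optimal value. Among bounds polynomial in $R$, the exponent $1/2$ of $1/\varepsilon$ is optimal for $r=0$ and is unattainable already for $r=1$. For large $r$ the exponent must be at least $1-O(r^{-1/3})$. Under the Strong Exponential Time Hypothesis, the same lower bounds apply to the time needed to minimize the optimal value over $t$.

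**Mathematics Subject Classification.** 90C51, 90C22, 90C31, 90C60.

**Keywords.** Semidefinite optimization, infeasible interior-point method, parametric optimization, iteration bound, lower bound.

## 1. Introduction

A parametric semidefinite optimization (SDO) problem is a family of primal problems

$$\min\{C(t)\bullet X:\ \mathcal A(t)X=b(t),\ X\succeq0\},\qquad t\in[0,1],$$

with dual problems

$$\max\{b(t)^Ty:\ \mathcal A(t)^*y+S=C(t),\ S\succeq0\}.$$

Here $\mathcal A(t)X=(A_i(t)\bullet X)_{i=1}^m$, and all matrices are symmetric of order $n$. Throughout, the data are affine in $t$, with derivatives $\dot{\mathcal A},\dot b,\dot C$. We call $r:=\operatorname{rank}\dot{\mathcal A}$ the *drift rank*. It is at most the number of matrices $A_i$ that move.

The family is *$R$-bounded* if $R\ge n$ and, for every $t$, we have $\|\mathcal A(t)\|\le1$ and there is a feasible triple with

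$$X^*\bullet S^*=0,\qquad \operatorname{Tr}(X^*+S^*)+\|y^*\|^2\le R. \tag{1.1}$$

We do not assume strict feasibility, strict complementarity, nondegeneracy or independence of the constraints. The optimal value is denoted by $\operatorname{val}(t)$. A triple with $X,S\succeq0$ is *$\varepsilon$-optimal* at $t$ if $X\bullet S$ and the norms of its two residuals are at most $\varepsilon$.

Infeasible interior-point methods solve a single problem by following an artificial family of this kind, in which $b$ and $C$ move. Mansouri and Roos [15] follow it by feasibility steps and centering steps with Nesterov–Todd (NT) scaling [18]. Roos [20] removed the centering steps for linear optimization (LO). Pirhaji, Mansouri and Zangiabadi [19] did so for SDO, using the direction of Liu and Sun [13]. Their analysis shows that one full step can absorb a change of the data and preserve centrality. We ask how many such steps are needed when the family is prescribed, the constraint matrices move too, and every member has to be solved.

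Solving the problems on a grid gives a bound proportional to $1/\varepsilon$. Faster solvers, such as that of Song and Zhang [22], reduce the cost of a grid point but not the number of points. Paths with $O(1/\varepsilon)$ pieces were obtained by Giesen *et al.* for semidefinite regularization problems [8] and for kernel parameters [9]. When the optimal value is concave in the parameter, a square-root law holds: the right order is $\varepsilon^{-1/2}$ [10]; see also [14]. Moving constraints destroy this concavity. Bellon *et al.* [5] track SDO problems with moving constraints under nondegeneracy and strict complementarity, and Hauenstein *et al.* [11] study the exact solution path for a moving objective. Exact paths can have exponentially many pieces even in LO [17], and minimizing one product of variables over a polyhedron is NP-hard [16]. These results do not decide whether the square-root law survives an affine drift of the constraints.

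We show that it does not, and that the grid can nevertheless be beaten for every fixed drift rank. Our algorithm handles an $R$-bounded family in $O\big((R^3/\varepsilon)^{(r+1)/(r+2)}\big)$ iterations in exact arithmetic. Each iteration contributes one rational piece to a path of $\varepsilon$-optimal solutions. We know of no earlier bound for moving constraint matrices that is polynomial in the dimension, sublinear in $1/\varepsilon$ and free of regularity assumptions.

To state the lower bounds, consider a function on $[0,1]$ that is given, on the $i$th interval of a finite partition, by a quotient of polynomials of degree at most $k_i$ with nonvanishing denominator. Its *size* is $\sum_i(k_i+1)$. Let $\beta_r$ be the infimum of all $\beta$ such that the optimal value of every $R$-bounded family of drift rank at most $r$ is uniformly within $\varepsilon$ of such a function of size $\operatorname{poly}(R)\,\varepsilon^{-\beta}$, for all $0<\varepsilon\le1$. We prove that, for an absolute constant $c_0$,

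$$\beta_0=\frac12,\qquad \frac12<\beta_1\le\frac23,\qquad 1-\frac{c_0}{r^{1/3}}\le\beta_r\le1-\frac1{r+2}\quad(r\ge1). \tag{1.2}$$

The examples are LO problems with $O(\log^3(1/\varepsilon))$ variables. For $r=1$, the parameter occurs once in the constraint matrix, once in the right-hand side and once in the cost. The same construction shows that, under the Strong Exponential Time Hypothesis, grid search has the optimal exponent for approximating $\min_t\operatorname{val}(t)$ when $r$ is unrestricted.

Section 2 contains two auxiliary lemmas. Section 3 introduces the perturbed problems, the search directions and the algorithm. Section 4 proves the iteration bound, Section 5 proves the lower bounds, and Section 6 concludes.

We write $M\bullet N=\operatorname{Tr}(MN)$ for symmetric matrices. Vectors carry the Euclidean norm, matrices the Frobenius norm $\|\cdot\|_F$, and linear operators the induced norm. The eigenvalues of $M$ are $\lambda_i(M)$.

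## 2. Preliminaries

Fix $\mu>0$. For $X,S\succ0$, let $P\succ0$ be the NT scaling matrix, defined by $PSP=X$. As in [19], put

$$D:=P^{1/2},\qquad V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad \delta(X,S):=\|I-V\|_F.$$

The eigenvalues of $XS/\mu$ are $\lambda_i(V)^2$. The first lemma compares two pairs, however far apart they are.

**Lemma 2.1.** *If $X,S,X',S'\succ0$, then*

$$(X'-X)\bullet(S'-S)\le\mu\big(\delta(X,S)+\delta(X',S')\big)^2.$$

*Proof.* Both sides are unchanged when $(X,S)\mapsto(Q^{-1}XQ^{-T},Q^TSQ)$ is applied to both pairs. We may therefore assume that $X$ and $X'$ are diagonal. Denote diagonal entries by lower-case letters. The arithmetic-geometric mean inequality gives

$$(X'-X)\bullet(S'-S)=\sum_i(x_i'-x_i)(s_i'-s_i)\le\sum_i\Big(\sqrt{x_i's_i'}-\sqrt{x_is_i}\Big)^2.$$

The numbers $x_is_i/\mu$ form the diagonal of $X^{1/2}SX^{1/2}/\mu$, so they are majorized by its eigenvalues $\lambda_i(V)^2$. Since $(\sqrt u-1)^2$ is convex in $u$,

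$$\sum_i\big(\sqrt{x_is_i/\mu}-1\big)^2\le\delta(X,S)^2.$$

The same holds for the other pair. The triangle inequality completes the proof. □

The second lemma adapts the surrounding-sphere argument of Dudley [7].

**Lemma 2.2.** *Let $0<\alpha\le2$. Suppose that $p_1,\dots,p_N$ and $a_1,\dots,a_N$ lie in the unit ball of $\mathbb R^{2r+1}$, and that $a_k^T(p_k-p_j)\ge\alpha$ whenever $j<k$. Then $N\le(90/\alpha)^{r+1}$.*

*Proof.* Let $\mathcal N$ be a maximal $\sqrt\alpha$-separated subset of the sphere of radius $2$. The open balls of radius $\sqrt\alpha/2$ around its points are disjoint and lie in a shell of thickness $\sqrt\alpha$. Comparing volumes gives

$$|\mathcal N|\le2(2r+1)(1+4/\sqrt\alpha)^{2r}\le2(90/\alpha)^r.$$

For $q\in\mathcal N$, the sequence $f_k(q):=\min_{j\le k}\|q-p_j\|$ is nonincreasing and lies in $[1,3]$.

Let $k\ge2$. We may assume that $\|a_k\|=1$. The ray from $p_k$ in direction $a_k$ meets the sphere, so some $q\in\mathcal N$ has the form $q=p_k+\lambda a_k+w$ with $\lambda\ge1$ and $\|w\|^2\le\alpha$. For $j<k$,

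$$\|q-p_j\|\ge a_k^T(q-p_j)\ge\lambda+a_k^Tw+\alpha,\qquad \|q-p_k\|\le\lambda+a_k^Tw+\frac{\|w\|^2}{2\lambda}.$$

Hence $f_k(q)\le f_{k-1}(q)-\alpha/2$. This happens at most $4/\alpha$ times for each $q$. Thus $N\le1+(8/\alpha)(90/\alpha)^r\le(90/\alpha)^{r+1}$. □

## 3. Central path of perturbed problems

In Sections 3 and 4 the family is $R$-bounded and $0<\varepsilon\le1$. By (1.1), $\|b(t)\|\le R$ and $\|C(t)\|_F\le2R$. Consequently,

$$\|\dot{\mathcal A}\|\le2,\qquad\|\dot b\|\le2R,\qquad\|\dot C\|_F\le4R. \tag{3.1}$$

We fix

$$\mu:=\frac{\varepsilon}{6R},\qquad\tau:=\frac1{50},$$

and write $\bar X:=X-\mu I$. The perturbed feasibility equations at $t$ are

$$\mathcal A(t)\bar X+\mu y=b(t),\qquad \mathcal A(t)^*y+S-\mu I=C(t). \tag{3.2}$$

The term $\mu y$ is a dual regularization of the kind used in [3]. It allows $\mathcal A(t)$ to lose rank. The algorithm stays near the path defined by (3.2) and $XS=\mu I$.

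Call $z=(X,y,S)$ *admissible at $t$* if it satisfies (3.2), $X,S\succ0$ and $\delta(X,S)\le\tau$.

**Lemma 3.1.** *A triple that is admissible at $t$ is $\varepsilon$-optimal at $t$. Moreover,*

$$\|\bar X\|_F\le4R,\qquad\|y\|\le3R,\qquad|C(t)\bullet\bar X-\operatorname{val}(t)|\le\varepsilon.$$

*Proof.* Take a triple satisfying (1.1) at $t$. By (3.2),

$$(X-\mu I-X^*)\bullet(S-\mu I-S^*)=\mu(y-y^*)^Ty\ge\frac\mu2\big(\|y\|^2-\|y^*\|^2\big).$$

We expand the left side and use $X^*\bullet S\ge0$ and $X\bullet S=\mu\|V\|_F^2\le\mu(\sqrt n+\tau)^2$. This gives

$$\frac{X\bullet S^*}{\mu}+\operatorname{Tr}(X+S)+\frac{\|y\|^2}2\le(\sqrt n+\tau)^2+\mu n+R\le3R.$$

The two norm bounds follow. The residuals are $\mu(y-\mathcal A(t)I)$ and $-\mu I$. Their norms, and also $X\bullet S$, are at most $4R\mu\le\varepsilon$. Finally,

$$C(t)\bullet\bar X-\operatorname{val}(t)=(S^*\bullet X-\mu\operatorname{Tr}S^*)-\mu y^Ty^*,$$

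whose absolute value is at most $3R\mu+\sqrt6R\mu\le\varepsilon$. □

### 3.1. Search directions

Let $z=(X,y,S)$ with $X,S\succ0$. The *full NT-step from $z$ to $t$* produces $z^+(t)=(X+\Delta X,\,y+\Delta y,\,S+\Delta S)$. It is defined by requiring that $z^+(t)$ satisfy (3.2) at $t$ and that

$$D_X+D_S=I-V,\qquad\text{where}\quad D_X:=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\quad D_S:=\frac{D\Delta SD}{\sqrt\mu}. \tag{3.3}$$

Equation (3.3) is the one used in [13, 19]. We measure the step by

$$w(t):=\|D_X\|_F^2+\|D_S\|_F^2=\delta(X,S)^2-\frac2\mu\,\Delta X\bullet\Delta S. \tag{3.4}$$

**Lemma 3.2.** *The step exists and is unique for every $t$. The entries of $z^+(t)$ are rational functions of $t$, with numerators of degree at most $2r+1$ and a common nonvanishing denominator of degree at most $2r$.*

*Proof.* Equation (3.3) is equivalent to $X^++PS^+P=X+\sqrt\mu P$. Together with (3.2), it forms a square linear system for $z^+$. Eliminating $X^+$ and $S^+$ from the homogeneous system gives

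$$\mathcal A(t)\big(P(\mathcal A(t)^*y^+)P\big)+\mu y^+=0.$$

This operator is positive definite, so the system is nonsingular.

The coefficient matrix has the form $M_0+tM_1$ with $\operatorname{rank}M_1\le2r$. All its minors therefore have degree at most $2r$. The right-hand side is affine in $t$, and Cramer's rule gives the claim. □

### 3.2. Algorithm

The algorithm keeps an iterate and its scaling for as long as one step from that iterate remains short.

> **Algorithm: Full NT-step tracking**
>
> **Step 0 (Initialization).** Take $z_0$ admissible at $t_0:=0$, and set $k:=0$.
>
> **Step 1 (Computation).** Form the step $z_k^+(t)$ from $z_k$ and its measure $w_k(t)$.
>
> **Step 2 (Parameter update).** Choose $t_{k+1}\in(t_k,1]$ such that $w_k\le3\tau/2$ on $[t_k,t_{k+1}]$, and either $t_{k+1}=1$ or $w_k(t_{k+1})\ge\tau$. Output $z_k^+(t)$ for this interval.
>
> **Step 3 (Iterate update).** Set $z_{k+1}:=z_k^+(t_{k+1})$. Stop if $t_{k+1}=1$. Otherwise increase $k$ by one and return to Step 1.

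In Step 2 one may take the first solution of $w_k(t)=\tau$ in $(t_k,1]$, or $1$ if there is none. This is a univariate polynomial equation of degree at most $4r+2$. Within an iteration, the systems for different $t$ differ by a matrix of rank at most $2r$, so one factorization with low-rank corrections serves the whole interval. The point $z_0$ is constructed in the proof of Theorem 4.5.

## 4. Analysis of the algorithm

### 4.1. Convergence analysis

For fixed data, differences of feasible primal and dual matrices are orthogonal. We need a substitute for this relation. Define

$$\psi(z):=\dot b^Ty-\dot C\bullet\bar X,\qquad h(z,z'):=\psi(z')-\psi(z)+y^T\dot{\mathcal A}\bar X'-y'^T\dot{\mathcal A}\bar X.$$

Note that $h(z,z')=-h(z',z)$.

**Lemma 4.1.** *If $z$ satisfies (3.2) at $s$ and $z'$ satisfies (3.2) at $t$, then*

$$(t-s)\,h(z,z')=\mu\|y'-y\|^2-(X'-X)\bullet(S'-S).$$

*Proof.* Subtracting the equations at $s$ and $t$ gives

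$$\begin{aligned}
S'-S&=(t-s)\dot C-\mathcal A(t)^*y'+\mathcal A(s)^*y,\\
\mathcal A(t)(X'-X)&=(t-s)(\dot b-\dot{\mathcal A}\bar X)-\mu(y'-y),\\
\mathcal A(s)(X'-X)&=(t-s)(\dot b-\dot{\mathcal A}\bar X')-\mu(y'-y).
\end{aligned}$$

Take the inner product of the first identity with $X'-X$ and substitute the other two. □

The next estimate is a version of [19, Lem. 4.7] without a barrier update. We include a proof.

**Lemma 4.2.** *If $\delta(X,S)\le\tau$ and $w(t)\le3\tau/2$, then $z^+(t)$ is admissible at $t$.*

*Proof.* Since $\tau+\sqrt{3\tau/2}<1$, both $V+D_X$ and $V+D_S$ are positive definite. Hence $X^+,S^+\succ0$. Let $V^+$ be the scaled matrix of this pair, formed with its own NT scaling.

The matrix $X^+S^+/\mu$ is similar to $(V+D_X)(V+D_S)$. By (3.3), this product equals $I+N+K$, where $K$ is skew-symmetric and

$$N=V-I+\tfrac12(D_XD_S+D_SD_X),\qquad\|N\|_F\le\tau+\tfrac12w(t)\le\tfrac74\tau.$$

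Therefore

$$\sum_i\big(\lambda_i(V^+)^2-1\big)^2=\operatorname{Tr}\big((N+K)^2\big)=\|N\|_F^2-\|K\|_F^2\le\big(\tfrac74\tau\big)^2.$$

In particular $\lambda_i(V^+)\ge3/4$, so $|\lambda_i(V^+)-1|\le\frac47|\lambda_i(V^+)^2-1|$. It follows that $\delta(X^+,S^+)\le\tau$. □

**Corollary 4.3.** *The algorithm is well-defined, and every output point is admissible at its parameter value. Moreover,*

$$(t_k-t_j)\,h(z_j,z_k)\ge-0.0016\,\mu\qquad(j<k), \tag{4.1}$$

$$(t_{k+1}-t_k)\,h(z_k,z_{k+1})\ge0.0098\,\mu\qquad(t_{k+1}<1). \tag{4.2}$$

*Proof.* Suppose that $z_k$ is admissible at $t_k$. Lemma 4.1 with $s=t=t_k$ shows that the step to $t_k$ has $\Delta X\bullet\Delta S\ge0$. By (3.4), $w_k(t_k)\le\tau^2<\tau$. Since $w_k$ is continuous, Step 2 can be carried out. Lemma 4.2 and induction give admissibility.

By Lemmas 2.1 and 4.1, the left side of (4.1) is at least $-4\tau^2\mu$. By Lemma 4.1 and (3.4), the left side of (4.2) is at least $(\tau-\tau^2)\mu/2$. □

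### 4.2. Iteration bound

For $r=0$ the numbers $h(z_k,z_{k+1})$ telescope. For $r>0$ they do not. We use (4.1) and (4.2) instead to separate each iterate from earlier ones in a space of dimension $2r+1$.

**Lemma 4.4.** *Let $\Lambda:=2\cdot10^7R^3/\varepsilon$. The algorithm stops after at most $1+8\Lambda^{(r+1)/(r+2)}$ iterations.*

*Proof.* Let the columns of $U\in\mathbb R^{m\times r}$ be an orthonormal basis of the range of $\dot{\mathcal A}$. For an admissible $z$, put

$$p(z):=\big(U^T\dot{\mathcal A}\bar X,\ U^Ty,\ \psi(z)/R\big),\qquad a(z):=\big(U^Ty,\ -U^T\dot{\mathcal A}\bar X,\ R\big).$$

Lemma 3.1 and (3.1) give $\|\dot{\mathcal A}\bar X\|\le8R$ and $|\psi(z)|\le22R^2$. Thus $\|p(z)\|\le24R$ and $\|a(z)\|\le9R$. By the definition of $h$,

$$h(z,z')-h(z,z'')=a(z)^T\big(p(z')-p(z'')\big). \tag{4.3}$$

For $\Delta\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal K_\Delta$ consist of the indices $k$ with $t_{k+1}<1$ and $\Delta/2<t_{k+1}-t_k\le\Delta$. Clearly $|\mathcal K_\Delta|\le2/\Delta$.

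Suppose that $\mathcal K_\Delta$ is nonempty, and retain its first, third, fifth, … elements. If $j<k$ are retained, then $t_k-t_{j+1}>\Delta/2$. By (4.1) and (4.2),

$$h(z_k,z_{k+1})-h(z_k,z_{j+1})\ge(0.0098-0.0032)\frac\mu\Delta\ge\frac\mu{160\Delta}.$$

By (4.3), the vectors $p(z_{k+1})/(24R)$ and $a(z_k)/(9R)$, for retained $k$, satisfy the separation condition of Lemma 2.2 with

$$\alpha=\frac{\mu}{34560R^2\Delta}.$$

Taking $z''=z=z_k$ in (4.3) and using (4.2) gives $0.0098\mu/\Delta\le432R^2$, so $\alpha\le2$. Consequently,

$$|\mathcal K_\Delta|\le2\min\{(\Lambda\Delta)^{r+1},\ 1/\Delta\}.$$

The two terms agree at $\Delta_*=\Lambda^{-(r+1)/(r+2)}$. Summing the geometric series on both sides of $\Delta_*$ gives at most $8/\Delta_*$ indices. Only the final iteration has not been counted. □

**Theorem 4.5.** *Let an affine family be $R$-bounded with drift rank $r$, and let $0<\varepsilon\le1$. Starting from $(I,0,\mu I)$, a total of*

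$$O\Big((R^3/\varepsilon)^{\frac{r+1}{r+2}}\Big)$$

*iterations, each with one full NT-step, yields an $\varepsilon$-optimal solution for every $t\in[0,1]$. The implied constant is absolute. On each output interval, $C(t)\bullet\bar X(t)$ is a rational function of degree at most $2r+2$ that is within $\varepsilon$ of $\operatorname{val}(t)$.*

*Proof.* Put $b^\circ:=(1-\mu)\mathcal A(0)I$. The triple $(I,0,\mu I)$ is admissible for the data $(\mathcal A(0),b^\circ,0)$. Run the algorithm on the two families

$$\big(\mathcal A(0),\ (1-t)b^\circ+tb(0),\ 0\big)\qquad\text{and}\qquad\big(\mathcal A(0),\ b(0),\ tC(0)\big),$$

in this order. Both have drift rank zero. If $(X^*,y^*,S^*)$ satisfies (1.1) for the given family at $0$, they have the optimal triples

$$\big((1-t)(1-\mu)I+tX^*,\,0,\,0\big)\qquad\text{and}\qquad(X^*,ty^*,tS^*).$$

Hence both are $R$-bounded. The last iterate is admissible for the given family at $0$, and a third run treats that family. Now apply Lemmas 3.1, 3.2 and 4.4. □

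## 5. Lower bounds

We construct small LO families whose optimal value oscillates many times. They are SDO families with diagonal data. The starting point is a finite configuration that is ordered by a low-rank function, much as the iterates are ordered by $h$.

### 5.1. Ordered cells

**Definition 5.1.** Let $B\ge2$ be a power of two and $H$ a positive integer. A *cell* of dimension $r$, base $B$ and height $H$ is a list $(\xi_a,\eta_a,v_a)\in\mathbb Q^r\times\mathbb Q^r\times\mathbb Q$, $0\le a\le2B$, such that

$$g(a,a'):=v_{a'}-v_a+\xi_a^T(\eta_{a'}-\eta_a)$$

satisfies

$$\operatorname{sign}(a'-a)\,g(a,a')\ge1\qquad(a\ne a'), \tag{5.1}$$

and such that $|g(a,a')|\le H^2$ and $|\xi_a^T\eta_{a'}|\le H$ for all $a,a'$. Its *exponent* is

$$\gamma:=\frac{\log B}{\log(2^{17}BH^2)}.$$

Let $\gamma_r$ be the supremum of the exponents of cells of dimension $r$.

Padding with zeros shows that $\gamma_r$ is nondecreasing. The case $r=1$ of the next lemma is a discrete relative of the vertical curves of dimension greater than two in the Heisenberg group, due to Antonelli and Young [4]. The case of large $r$ uses a known low-rank approximation of the comparison matrix; see [2].

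**Lemma 5.2.** *We have $\gamma_0\ge1/2$ and $\gamma_1>1/2$. There is an absolute constant $c_0$ such that $\gamma_r\ge1-c_0r^{-1/3}$ for all $r\ge1$.*

*Proof.* *Dimension zero.* Take $v_a=a$ and $H=\lceil\sqrt{2B}\rceil$, and let $B\to\infty$.

*Dimension one.* Call a sequence $(\xi_a,\eta_a,v_a)\in\mathbb Q^3$, $a\in\mathbb Z$, a *chain of slope $\lambda$* if it satisfies (5.1) and the numbers $\xi_a$, $\eta_a$ and $v_a-\lambda a$ are bounded.

Define $(\xi^\circ_a,\eta^\circ_a,v^\circ_a)$ for $a=0,1,2,3$ by

$$(0,0,0),\quad(1,0,1),\quad(1,1,1),\quad(0,1,2),$$

and extend it by adding $(0,0,3)$ whenever $a$ increases by $4$. For $a<a'$, condition (5.1) requires

$$v^\circ_{a'}-v^\circ_a+\xi\,(\eta^\circ_{a'}-\eta^\circ_a)\ge1\qquad\text{for both }\xi\in\{\xi^\circ_a,\xi^\circ_{a'}\}.$$

This is clear if $v^\circ_{a'}-v^\circ_a\ge2$. Up to periodicity, the remaining pairs are $(0,1),(1,2),(2,3),(3,4),(0,2),(1,3)$, and each satisfies it. We thus have a chain of slope $3/4$.

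Now take any chain of rational slope $\lambda>0$. Choose a large integer $K$ such that $M:=16K\lambda/15$ is a perfect square. To the index $aK+e$, where $0\le e<K$, assign

$$\big(\sqrt M\xi_a^\circ+\xi_e,\quad\sqrt M\eta_a^\circ+\eta_e,\quad Mv_a^\circ+v_e-\sqrt M\xi_a^\circ\eta_e\big).$$

The function $g$ of this sequence, at the indices $aK+e$ and $a'K+e'$, equals

$$Mg^\circ(a,a')+g(e,e')+\sqrt M\big[(\xi_a^\circ-\xi_{a'}^\circ)\eta_{e'}+\xi_e(\eta_{a'}^\circ-\eta_a^\circ)\big].$$

For $a=a'$ this is $g(e,e')$. For $a\ne a'$, its product with $\operatorname{sign}(a'-a)$ is at least $M-K\lambda-O(\sqrt K)$, which exceeds $1$ for large $K$. The new sequence is therefore a chain of slope $3M/(4K)=4\lambda/5$.

Repeating this step gives a chain of slope $0<\lambda<2^{-19}$. For large $B$, its terms $0,\dots,2B$ form a cell of height $H=\lceil\sqrt{3\lambda B}\rceil$, and $H^2\le4\lambda B$. Then $2^{17}H^2<B$, so the exponent exceeds $1/2$.

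*Large dimension.* Regard $0,\dots,2^\ell-1$ as the leaves of a complete binary tree, where $\ell\ge3$. For an internal node $\nu$, let $L_\nu$ and $L'_\nu$ be the indicators of the leaves below its left and right child. Then

$$\operatorname{sign}(a'-a)=\sum_\nu\big(L_\nu(a)L'_\nu(a')-L'_\nu(a)L_\nu(a')\big)=u_a^Tu'_{a'},$$

where $u_a$ and $u'_{a'}$ are integer vectors of squared norm $\ell$.

We use the Johnson–Lindenstrauss lemma with sign matrices [1], in its polarized form. For $N$ vectors and $0<\alpha<1/2$, there is a $\pm1$ matrix $\Pi$ with $r=O(\alpha^{-2}\log N)$ rows such that

$$\big|r^{-1}(\Pi u)^T(\Pi u')-u^Tu'\big|\le\alpha\|u\|\|u'\|$$

for all of them. Take $\alpha=1/(4\ell)$, so that $r=O(\ell^3)$. Put $\xi_a=2\Pi u_a/r$, $\eta_a=\Pi u'_a$ and $v_a=0$. Then

$$|\xi_a^T\eta_{a'}-2\operatorname{sign}(a'-a)|\le\tfrac12.$$

This gives a cell of base $2^{\ell-2}$ and height $3$, whose exponent is at least $1-21/\ell$. The claim follows from the monotonicity of $\gamma_r$. □

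### 5.2. Construction of the families

Fix a cell and an integer $d\ge3$. Put

$$\kappa:=\frac1{128B},\qquad\rho:=\frac1{32H},\qquad\sigma:=\frac{(\kappa\rho^2)^d}{16}=\frac{(2^{17}BH^2)^{-d}}{16}.$$

Let $\mathcal O:=\{1,3,\dots,2B-1\}$ and $\Omega:=\mathcal O^d$. In this subsection $x$ and $y$ denote words of $d$ digits. For $x\in\{0,\dots,2B\}^d$, define

$$\theta(x):=\sum_{k=1}^d\kappa^kx_k,\qquad\xi(x):=\sum_{k=1}^d\rho^k\xi_{x_k},\qquad\eta(x):=\sum_{k=1}^d\rho^k\eta_{x_k},$$

$$v(x):=\sum_{k=1}^d\rho^{2k}v_{x_k}-\sum_{j<k}\rho^{j+k}\xi_{x_j}^T\eta_{x_k}.$$

The $B^d$ numbers $\theta(x)$, $x\in\Omega$, lie in $(0,\frac12)$ and differ pairwise by at least $2\kappa^d$. Expanding the products gives

$$G(x,y):=v(y)-v(x)+\xi(x)^T\big(\eta(y)-\eta(x)\big)=\sum_{j\le k}\Gamma_{jk},$$

where

$$\Gamma_{jj}=\rho^{2j}g(x_j,y_j),\qquad\Gamma_{jk}=\rho^{j+k}\big[(\xi_{x_j}-\xi_{y_j})^T\eta_{y_k}+\xi_{x_k}^T(\eta_{y_j}-\eta_{x_j})\big]\quad(j<k).$$

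The next lemma certifies an inequality on all $B^d$ words using only three digits at a time. This is what keeps the LO problems small.

**Lemma 5.3.** *For each $t\in[0,1]$ there is a word $y\in\{0,\dots,2B\}^d$ with the following property. Let $\chi_l(x)$ be the indicator of $x_l\ne y_l$. Then, as a function of $x\in\Omega$,*

$$(t-\theta(x))\,G(x,y)-\sigma\sum_{l=1}^d\chi_l(x)$$

*is a sum of nonnegative functions of at most three digits each. If $t=\theta(x')+\kappa^d$ with $x'\in\Omega$, then $y_d$ is even.*

*Proof.* We construct $y$ together with real numbers $s_k$ such that $t=\sum_k\kappa^ks_k$. At level $k=1,2,\dots$, let

$$s:=\kappa^{-k}\Big(t-\sum_{j<k}\kappa^js_j\Big).$$

* If $|s-a|\le1/8$ for some $a\in\mathcal O$, set $y_k:=a$. Set $s_k:=a$ if $k<d$, and $s_k:=s$ if $k=d$.
* Otherwise set $s_k:=s$, and let $y_k\in\{0,2,\dots,2B\}$ lie on the same side of every element of $\mathcal O$ as $s$. Set $s_i:=y_i:=0$ for all $i>k$, and stop.

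For $t=\theta(x')+\kappa^d$, the bound $2B\kappa/(1-\kappa)<1/8$ shows that $y_k=x_k'$ for $k<d$ and $y_d=x_d'+1$. This proves the last assertion.

Put $T_k:=\kappa^k(s_k-x_k)$, so that $t-\theta(x)=\sum_kT_k$. We need two facts.

(a) If $x_j=y_j$, then $\Gamma_{jk}=0$ for all $k\ge j$. If also $j<d$, then $T_j=0$.

(b) If $x_j\ne y_j$, then $T_j$ and $\Gamma_{jj}$ have the sign of $y_j-x_j$, with $|T_j|\ge\kappa^j/8$ and $|\Gamma_{jj}|\ge\rho^{2j}$. Moreover, for $k>j$,

$$|T_k|\le8^{j-k}|T_j|,\qquad|\Gamma_{jk}|\le8^{j-k}|\Gamma_{jj}|,\qquad|\Gamma_{kk}|\le8^{j-k}|\Gamma_{jj}|.$$

Fact (a) and the first sentence of (b) follow from the construction and (5.1). The two upper bounds on $\Gamma$ follow from $|\Gamma_{jk}|\le4H\rho^{j+k}$ and $|\Gamma_{kk}|\le H^2\rho^{2k}$. For the bound on $T_k$ there are two cases. If $y_j$ is odd, then $|T_j|\ge2\kappa^j$ and

$$|T_k|\le\kappa^{k-1}/8+2B\kappa^k\le\kappa^{k-1}/4.$$

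If $y_j$ is even, then $s_k=0$ and $|T_k|\le2B\kappa^k=\kappa^{k-1}/64$. Both cases give the claim, since $\kappa\le1/8$.

Let $M_l:=T_l\Gamma_{ll}$ and $c_{ijk}:=8^{-|i-j|-(k-j)}$. Applying (a) and (b), according to whether the digits at level $\min(i,j)$ agree, we obtain

$$M_l\ge2\sigma\chi_l,\qquad|T_i\Gamma_{jk}|\le c_{ijk}M_{\min(i,j)}\quad(j\le k).$$

Let $\sum'$ run over the triples with $j\le k$, excluding those with $i=j=k$. For fixed $l$, the coefficients $c_{ijk}$ of these triples with $\min(i,j)=l$ sum to at most $\frac97\cdot\frac87-1<\frac12$. Hence there are constants $c_l\ge\frac12$ such that

$$(t-\theta)\,G-\sigma\sum_l\chi_l={\sum}'\big(T_i\Gamma_{jk}+c_{ijk}M_{\min(i,j)}\big)+\sum_l(c_lM_l-\sigma\chi_l).$$

Every summand is nonnegative and depends on at most three digits of $x$. □

We turn this certificate into an LO problem through a lifting of Sherali–Adams type [21], in the spirit of Yannakakis [23]. For fixed constraint matrices, a comparable compression is the logarithmic-size description of regular polygons by Ben-Tal and Nemirovski [6].

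**Lemma 5.4.** *Fix a cell of dimension $r$ and an integer $q\ge3$. Let $d\ge q$, and let $\mathcal C$ be a set of conditions on $x\in\Omega$, each involving at most $q$ digits. In time polynomial in $d$ one can construct an $R$-bounded affine LO family with rational data and $R=O(d^q)$ such that:*

1. *the parameter occurs in $r$ entries of the constraint matrix, one entry of the right-hand side and one entry of the cost;*
2. *$\operatorname{val}\ge0$, and $\operatorname{val}(\theta(x))=0$ for every $x\in\Omega$ that satisfies $\mathcal C$;*
3. *$\operatorname{val}(\theta(x)+\kappa^d)\ge\sigma$ for every $x\in\Omega$;*
4. *if no word of $\Omega$ satisfies $\mathcal C$, then $\operatorname{val}\ge\sigma$ on $[0,1]$.*

*The implied constants depend only on the cell and $q$.*

*Proof.* *The lifting.* For $x\in\Omega$, let $\varphi(x)$ be the vector of indicators of the events $x_J=a$, where $|J|=q$ and $a\in\mathcal O^J$. Let $\mathcal P$ consist of the nonnegative vectors in the affine hull of $\varphi(\Omega)$. It lies in a unit cube of dimension $O(d^q)$. It contains the average $\lambda^\circ$ of the vectors $\varphi(x)$, all of whose entries equal $B^{-q}$.

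If $f$ is a sum of functions of at most $q$ digits, then $f(x)=\widehat f(\varphi(x))$ for a linear form $\widehat f$. The restriction of $\widehat f$ to $\mathcal P$ depends only on $f$. If all the summands are nonnegative, then $\widehat f\ge0$ on $\mathcal P$.

For a constant $c$, put

$$p_0(x):=c-v(x)-\xi(x)^T\eta(x),\qquad p_i(x):=c+\xi(x)_i\quad(1\le i\le r).$$

Each of $\theta$, $p_i$ and $\theta p_i$ is a sum of functions of at most three digits. Because of the geometric weights, the maximum absolute values of these summands add up to $O(1)$. We may thus choose the corresponding linear forms with coefficients of $\ell_1$-norm $O(1)$, and choose an integer $c=O(1)$ such that every $\widehat p_i\ge1$ on $\mathcal P$. We can write

$$G(x,y)=p_0(x)+\omega_0(y)+\sum_{i=1}^r\omega_i(y)p_i(x),$$

where $\omega_i(y)=\eta(y)_i$ for $i\ge1$ and $\omega_0(y)=v(y)-c-c\sum_i\eta(y)_i$. Let $K=O(1)$ be a positive integer that bounds all $|\omega_i(y)|$.

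Let $\Phi(x)$ be $\sigma$ times the number of conditions violated by $x$. The family is

$$\min_{\lambda\in\mathcal P}\ \ \widehat\Phi(\lambda)+t\,\widehat p_0(\lambda)-\widehat{\theta p_0}(\lambda)+K\big|t-\widehat\theta(\lambda)\big|+K\sum_{i=1}^r\big|t\,\widehat p_i(\lambda)-\widehat{\theta p_i}(\lambda)\big|. \tag{5.2}$$

*The optimal value.* Given $t$, take $y$ from Lemma 5.3. By the choice of $K$, the objective is at least $\widehat F(\lambda)$, where $F(x):=\Phi(x)+(t-\theta(x))G(x,y)$. Lemma 5.3 gives

$$\widehat F\ge\widehat\Phi+\sigma\sum_l\widehat\chi_l\ge0\qquad\text{on }\mathcal P.$$

At $t=\theta(x)$ and $\lambda=\varphi(x)$ the objective equals $\Phi(x)$. This proves assertion 2.

If some $y_l$ is even, then $\chi_l\equiv1$ on $\Omega$, so $\widehat F\ge\sigma$. This proves assertion 3.

For assertion 4 it remains to consider $y\in\Omega$. Then $y$ violates a condition involving a set $J$ of at most $q$ digits. Let $f$ be the indicator that this condition is violated. The function $f+\sum_{l\in J}\chi_l-1$ is nonnegative and depends only on the digits in $J$. Hence again $\widehat F\ge\sigma$.

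*Standard form.* Describe the affine hull of $\varphi(\Omega)$ by $E\lambda=E\lambda^\circ$, where $E$ has orthogonal rational rows with norms in $[\frac12,1]$. This matrix can be computed in polynomial time. Indeed, the hull is generated by the words with at most $q$ digits different from $1$, because a sum of functions of $q$ digits that vanishes on these words vanishes identically, by inclusion-exclusion.

With nonnegative variables $\lambda,\pi_i,e_i^\pm$, problem (5.2) has the constraints

$$\begin{aligned}
E\lambda&=E\lambda^\circ,&\qquad\pi_i-\widehat p_i(\lambda)&=0\quad(0\le i\le r),\\
\widehat\theta(\lambda)+e_0^+-e_0^-&=t,&t\pi_i-\widehat{\theta p_i}(\lambda)+e_i^+-e_i^-&=0\quad(1\le i\le r),
\end{aligned}$$

and the cost $\widehat\Phi(\lambda)-\widehat{\theta p_0}(\lambda)+t\pi_0+K\sum_{i=0}^r(e_i^++e_i^-)$. This proves assertion 1.

*Boundedness.* There are $O(d^q)$ variables. The constraint matrix has norm $O(1)$. So does the cost vector, since there are $O(d^q)$ distinct conditions and $\sigma\le2^{-d}$. An optimal solution has $e_i^+e_i^-=0$, so its entries sum to $O(d^q)$.

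For every $t$ there is a feasible point with $\lambda=\lambda^\circ$, all entries at least $B^{-q}$, and cost $O(1)$. Its inner product with an optimal dual slack vector equals its cost minus $\operatorname{val}(t)$. That slack vector therefore has $\ell_1$-norm $O(1)$. The dual equations for the columns $e_i^\pm$, then $\pi_i$, and finally $\lambda$ show that the dual multipliers have norm $O(1)$.

Dividing the equations by a constant gives $\|\mathcal A(t)\|\le1$ and multiplies the multipliers by that constant. Thus (1.1) holds with $R=O(d^q)$. □

### 5.3. Complexity bounds

**Theorem 5.5.** *Let $r\ge0$ and $0<\beta<\gamma_r$. For every sufficiently small $\varepsilon$ there is an $R$-bounded affine LO family of drift rank at most $r$, with $R=O(\log^3(1/\varepsilon))$, whose optimal value is alternately $0$ and at least $3\varepsilon$ at $\varepsilon^{-\beta}$ or more increasing parameter values.*

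*Every piecewise rational function within $\varepsilon$ of this optimal value has size at least $\varepsilon^{-\beta}$. In particular, the algorithm of Section 3.2 needs at least $\varepsilon^{-\beta}/(2r+3)$ iterations on this family.*

*Proof.* Choose a cell of dimension $r$ and exponent $\gamma>\beta$. Let $d$ be the largest integer for which $\sigma\ge3\varepsilon$. Then $d=O(\log(1/\varepsilon))$, and $B^d=(16\sigma)^{-\gamma}\ge\varepsilon^{-\beta}$ for small $\varepsilon$.

Apply Lemma 5.4 with $q=3$ and no conditions. The points $\theta(x)$ and $\theta(x)+\kappa^d$ interlace, which gives $2B^d$ points of alternation.

If $|f-\operatorname{val}|\le\varepsilon$, then $f-\sigma/2$ is nonzero and alternates in sign at these points. An interval on which $f$ has degree at most $k_i$ contains at most $k_i+1$ of them. Hence $f$ has size at least $2B^d$. The last assertion follows from the degree bound in Theorem 4.5. □

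**Corollary 5.6.** *The relations (1.2) hold.*

*Proof.* Theorem 4.5 gives $\beta_r\le(r+1)/(r+2)$. In Theorem 5.5 every polynomial in $R$ is $\varepsilon^{-o(1)}$, so $\beta_r\ge\gamma_r$. Now apply Lemma 5.2. □

The difficulty remains when the output is a single number. The Strong Exponential Time Hypothesis (SETH), which originates in [12], states that for every $c<1$ there is a $q$ such that $q$-SAT with $N$ variables cannot be decided in time $O(2^{cN})$.

**Theorem 5.7.** *Assume SETH, and let $r\ge0$ and $0<\beta<\gamma_r$. No deterministic algorithm approximates $\min_{t\in[0,1]}\operatorname{val}(t)$ within $\varepsilon$ in time $\operatorname{poly}(L,R)\,\varepsilon^{-\beta}$ for all $R$-bounded rational affine LO families of bit length $L$ and drift rank at most $r$.*

*In particular, the exponent $1/2$ is impossible for drift rank one, and no exponent below $1$ is possible for unrestricted drift rank.*

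*Proof.* Fix a cell of exponent $\gamma>\beta$. Given a $q$-SAT formula with $q\ge3$ and $N$ variables, encode the assignments by words of $d=\lceil N/\log_2B\rceil$ digits. Each clause is a condition on at most $q$ digits.

Lemma 5.4 gives a family with $L$ and $R$ polynomial in $N$. Its minimum over $t$ is $0$ if the formula is satisfiable and at least $\sigma$ otherwise. Accuracy $\varepsilon=\sigma/3$ distinguishes these cases. The supposed algorithm would therefore decide the formula in time $\operatorname{poly}(N)\,2^{(\beta/\gamma)N}$. Since $\beta/\gamma<1$ does not depend on $q$, this contradicts SETH. The last assertions follow from Lemma 5.2. □

The exponent $1$ is attained by a grid. Indeed, for triples satisfying (1.1) at $s$ and $t$,

$$0\le X_s^*\bullet S_t^*=\operatorname{val}(s)-\operatorname{val}(t)+(t-s)\big(\dot C\bullet X_s^*+\dot b^Ty_t^*-y_t^{*T}\dot{\mathcal A}X_s^*\big).$$

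By (3.1), $\operatorname{val}$ has Lipschitz constant $O(R^2)$, so it suffices to solve $O(R^2/\varepsilon)$ problems.

## 6. Concluding remarks

Full NT-steps without centering can follow any affine family of SDO problems with bounded zero-gap optimal solutions, even through degeneracy and loss of rank. For bounds polynomial in $R$, the dependence on the accuracy is governed by the drift rank. The algorithm has the optimal exponent $1/2$ when the constraint matrices are fixed, and it improves on the exponent of a grid for every fixed rank. When $b$ and $C$ may also move, one moving matrix coefficient already rules out the square-root law. The optimal exponent tends to $1$ as the rank grows.

We have not determined $\beta_r$ for any $r\ge1$, and our lower bound on $\beta_1$ exceeds $1/2$ only slightly. The order of $1-\beta_r$ lies between $r^{-1}$ and $r^{-1/3}$ and remains open. The iteration bound is for exact arithmetic, and the rounding errors of the algorithm have not been analyzed.
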